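# On the Price of Bounded Memory for Agnostic Active Learning of Sparse Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online active learning of $s$-sparse halfspaces in $\mathbb R^d$ by learners that keep only $B$ bits from one instance to the next. It is known that $O(d)$ stored numbers and $\tilde O(s)$ labels suffice for error $O(\mathrm{OPT})+\epsilon$, and Shen asked for online algorithms with error $\mathrm{OPT}+\epsilon$. Our main contribution is an unconditional lower bound for this task. Let $K=s/\lceil B/d\rceil$. Under the standard Gaussian marginal, every such learner needs $K^{\Omega(1/\epsilon^2)}$ labels, provided that $K\ge\mathrm{poly}(1/\epsilon)$ and the stream has at most $\exp(K^{1/13})$ instances. The learner may use unlimited computation and output any hypothesis. Hence polynomial label complexity requires memory for almost a whole training set.

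We complement this with a learner of near-linear memory that uses $\min\{d^{\tilde O(1/\epsilon^2)},(s\log d)^{\tilde O(1/\epsilon^4)}\}$ labels. When $s=d^{\Omega(1)}$, the two exponents agree up to a factor $O(\log\frac1\epsilon)$. We also show that memory $\tilde\Omega(d)$ is necessary for label-optimal learning with any constant approximation factor.

## 1 Introduction

When data are plentiful and high-dimensional, a learner is limited both by the labels it can buy and by the data it can keep. Active learning addresses the first limit by choosing which instances to label. Online learning addresses the second by discarding each instance after one update.

For halfspaces, the two savings can be combined. Building on [ABL17, YZ17, ZSA20], Shen [She20] gave a localized Perceptron that learns $s$-sparse halfspaces under isotropic log-concave marginals. It stores $O(d)$ numbers and requests $\tilde O(s)$ labels. (The notation $\tilde O$ hides powers of $\log(d/\epsilon)$. In exponents it hides only powers of $\log(1/\epsilon)$.) Its error is $O(\mathrm{OPT})+\epsilon$, where $\mathrm{OPT}$ is the error of the best sparse halfspace. The first open problem of that paper is to reach $\mathrm{OPT}+\epsilon$ online.

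There is no statistical obstacle, since empirical risk minimization (ERM) does so with $\tilde O(s/\epsilon^2)$ labels. But ERM keeps its entire sample, which takes $\tilde O(sd/\epsilon^2)$ bits. Known hardness results [DKPZ21, DKR23] concern statistical queries or running time, and do not say whether this storage is needed. We therefore ask: *can a learner that does not store its training set reach the optimal error with few labels?*

We show that it cannot. Table 1 gives a summary.

**Table 1.** Learning $s$-sparse halfspaces under the Gaussian marginal. The lower bounds restrict the length of the stream; see Section 4.

| Work | Error | Memory | Label complexity |
|---|---|---|---|
| ERM | $\mathrm{OPT}+\epsilon$ | $\tilde O(sd/\epsilon^2)$ | $\tilde O(s/\epsilon^2)$ |
| [KKMS05] | $\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(1/\epsilon)}$ | $d^{\mathrm{poly}(1/\epsilon)}$ |
| [She20] | $O(\mathrm{OPT})+\epsilon$ | $O(d)$ numbers | $\tilde O(s)$ |
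| **Theorem 1** | $\mathrm{OPT}+\epsilon$ | $d\le B\le sd\cdot\mathrm{poly}(\epsilon)$ | at least $(sd/B)^{\Omega(1/\epsilon^2)}$ |
| **Theorem 2** | $\mathrm{OPT}+\epsilon$ | $\tilde O(d)\cdot\mathrm{poly}(1/\epsilon)$ | $\min\{d^{\tilde O(1/\epsilon^2)},(s\log d)^{\tilde O(1/\epsilon^4)}\}$ |
| **Theorem 3** | $O(\mathrm{OPT})+\epsilon$ | $B$ | at least $\tilde\Omega(sd/B)$ |

### 1.1 Main results

A memory of $B$ bits holds about $B/d$ instances, while a training set has about $s$ of them. The ratio $K=s/\lceil B/d\rceil$ measures how far the learner is from storing one.

**Theorem 1 (Informal).** *Suppose that the marginal is Gaussian and $K\ge\mathrm{poly}(1/\epsilon)$. An online active learner with $B$ bits of memory and error $\mathrm{OPT}+\epsilon$ needs either $K^{\Omega(1/\epsilon^2)}$ labels or $\exp(K^{\Omega(1)})$ instances.*

In particular, no learner with memory $\tilde O(d)$ has polynomial sample complexity, whatever its running time. Even for fixed $\epsilon$, learning with $\tilde O(s)$ labels from a polynomial-length stream requires $d\cdot s^{1-O(\epsilon^2)}$ bits once $s$ exceeds a power of $\log d$.

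An exponent depending on $\epsilon$ is also sufficient.

**Theorem 2 (Informal).** *Under the Gaussian marginal, error $\mathrm{OPT}+\epsilon$ is attainable with $\tilde O(d)\cdot\mathrm{poly}(1/\epsilon)$ bits of memory and $\min\{d^{\tilde O(1/\epsilon^2)},(s\log d)^{\tilde O(1/\epsilon^4)}\}$ labels.*

For constant $\epsilon$, this learner is attribute-efficient and has near-linear memory. Finally, the $d$ weights of the localized Perceptron cannot be compressed, even though its output has only $s$ nonzero entries.

**Theorem 3 (Informal).** *A learner with error $O(\mathrm{OPT})+\epsilon$ that uses $B$ bits and $N$ instances needs $\Omega(sd/(B+\log N))$ labels.*

### 1.2 Overview of our techniques

A protocol can transmit a whole training set in $\tilde O(sd/\epsilon^2)$ bits. So Theorem 1 cannot follow from a bound on total communication, and the proof must use the fact that the learner forgets.

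**1) Truncating the likelihood ratio of a memory state.** We compare labels that depend on a hidden sparse vector $\theta$ with labels that are fair coins. The likelihood ratio of the data is a product $\prod_t(1+a_t)$. Its level-$q$ part collects the terms involving exactly $q$ examples. Because the learner is a Markov chain, all levels above $r$ can be dropped from the likelihood ratio of its final state, as long as level $r$ is small at every time. This is the decomposition used by Forbes and Kelley [FK18] for branching programs, applied here to likelihood ratios in $L^1$.

**2) Two runs with the same state share only a small subspace.** The squared norm of a level is an expectation over two runs that end in the same memory state. Outside a subspace of dimension roughly $B/d$, all sparse combinations of the examples of one run are nearly orthogonal to those of the other. This survives adaptive selection of the examples. It also survives restriction to $s$ random coordinates, which is why the threshold is $B\approx sd$.

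**3) Summing a level with complex Gaussians.** We bound each level by an integral over the shared subspace. The result is exponential in the dimension of that subspace, but grows only by an absolute constant per level. A small constant signal strength then gives geometric decay. This is what lets the theorem hold for constant $\epsilon$.

### 1.3 Related works

Polynomial regression attains $\mathrm{OPT}+\epsilon$ under the Gaussian [KKMS05], and $d^{\Theta(1/\epsilon^2)}$ is the statistical query complexity of the task [DKPZ21]. Our hard distribution is a sparse version of the moment-matching instances in [DKPZ21], with a periodic link in the spirit of [DKR23]. Our algorithm uses the dimension reduction of [DKK+21] (see also [TV26]) and the matrix sketch of [Lib13].

Superlinear memory lower bounds were first proved for parities and sparse parities [Raz16, KRT17, GRT18]. For real-valued data, [SSV19] treats high-precision regression and [DKS19] treats worst-case streams. Dudeja and Hsu [DH24] obtain tradeoffs for planted Gaussian models with weak signals through communication complexity.

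The closest work is [MST26]. It proves memory–sample bounds for Gaussian mixtures and related planted models at constant total variation distance from the Gaussian. Its instances also match moments, so the passive, non-sparse special case of Theorem 1 is closely related to it. To our knowledge, the threshold $sd$ for sparse halfspaces and the bound on the labels of an active learner are new. Grading a likelihood ratio by the number of examples is the samplewise degree of [BBH+21].

Theorem 3 carries known tradeoffs for passive sparse estimation [SD15, BGM+16] over to active classification, using a sub-Gaussian score argument as in [BHÖ20]. Memory-bounded active learning with richer queries is studied in [HKLM21].

**Roadmap.** Section 2 defines the model. Section 3 describes the hard distribution and the algorithm. Section 4 states the formal results and derives the main one, and Section 5 concludes. The remaining proofs are in the appendix.

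## 2 Preliminaries

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $\gamma=\mathcal N(0,I_d)$. Write $\mathrm{err}_D(h)=\Pr_D(h(x)\ne y)$. Let $\mathrm{OPT}$ be the least error of a halfspace $\mathrm{sign}(u\cdot x)$ with $\|u\|=1$ and $\|u\|_0\le s$. Lower bounds for $\gamma$ also apply to learners for all isotropic log-concave marginals.

A *$(B,m,N)$-learner* has a state in $\{0,1\}^B$, $B\ge1$, and sees $N$ independent instances in turn. On each instance it decides whether to request the label, and then updates its state. Both steps are arbitrary randomized measurable functions of the time, the state and what it has just seen. It requests at most $m\le N$ labels on every run. Its final state determines a hypothesis $h:\mathbb R^d\to\{-1,1\}$. The case $m=N$ includes all passive learners.

It is convenient to count time in labels.

**Lemma 4.** *A $(B,m,N)$-learner can be described by states $M_0,\dots,M_m$, each taking at most $2N\cdot2^B$ values, as follows. The state $M_0$ is fixed. In round $t$:*

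1. *$x_t$ is drawn from a law that is determined by $(t,M_{t-1})$ and is at most $2N\gamma$;*
2. *$y_t$ is drawn from $D(\cdot\mid x_t)$;*
3. *$M_t$ is drawn from a law determined by $(t,M_{t-1},x_t,y_t)$.*

*The output is drawn from a law determined by $M_m$. Only the second step depends on $D$.*

*Proof.* Append $m$ instances on which the learner makes dummy requests until it has made exactly $m$. Let $M_t$ be its state and its position in the stream just after request $t$. Between requests it sees only Gaussian instances. The next requested instance is one of at most $2N$ future instances, each of law $\gamma$, so the union bound gives the first item. ∎

We write $H_\alpha$ for the orthonormal Hermite polynomials. The noise operator is $\mathrm U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,G)$, where $G$ is standard Gaussian. The $q$-th elementary symmetric polynomial is $e_q$. Scalar functions act on vectors coordinatewise. The letters $c,C$ denote positive absolute constants.

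## 3 Main Constructions

### 3.1 The hard distribution

Let $\epsilon$ be below a small absolute constant, and set
$$k=\lfloor(40000\,\epsilon)^{-2}\rfloor\ge4,\qquad \delta=\frac1{64k},\qquad \rho=\sqrt{1-4\delta},\qquad \tau=\frac1{200\sqrt k},\qquad\lambda=\frac1{100}.$$

**Lemma 5.** *There is an odd function $g_0:\mathbb R\to[-1,1]$, orthogonal under $\mathcal N(0,1)$ to all polynomials of degree less than $k$, such that $g=\mathrm U_\rho g_0$ satisfies $\mathbb E[\mathrm{sign}(G)\,g(aG)]\ge2\tau$ for all $a\in[\frac12,2]$.*

Draw a uniformly random set $S\subseteq[d]$ of size $s$. Let $\theta_S\sim\mathcal N(0,I_s/s)$, and let $\theta$ vanish outside $S$. Define $D_\theta$ by
$$x\sim\gamma,\qquad\mathbb E[y\mid x]=\lambda g(\theta\cdot x).$$
Every hypothesis $h$ has error $\frac12-\frac\lambda2\mathbb E[h(x)g(\theta\cdot x)]$. Since $2\epsilon/\lambda\le\tau$, Lemma 5 shows that when $\|\theta\|\in[\frac12,2]$,
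$$\mathrm{err}_{D_\theta}(h)\le\mathrm{OPT}+\epsilon\quad\Longrightarrow\quad\mathbb E[h(x)g(\theta\cdot x)]\ge\tau.\tag{3.1}$$

### 3.2 The algorithm

Let $\epsilon_1=\epsilon/10$, $\varrho=1-\epsilon_1^2$ and $\kappa=\lceil\epsilon_1^{-2}\ln(1/\epsilon_1)\rceil$. The algorithm works with the polynomial
$$p=\sum_{|\alpha|\le\kappa}c_\alpha H_\alpha,\qquad c_\alpha=\varrho^{|\alpha|}\,\mathbb E[yH_\alpha(x)].$$
It never stores $p$. It finds the coordinates on which $p$ depends noticeably, and then the few directions in which $p$ varies. Put $\vartheta=\epsilon_1(s+1)^{-\kappa/2}$, $n_1=\lceil C\kappa\vartheta^{-2}\log d\rceil$ and $\ell=\lceil8\kappa/\epsilon_1^2\rceil$.

**Algorithm 1.**

1. **Screen.** If $n_1>d$, set $I=[d]$. Otherwise split $[d]$ into $n_1$ nearly equal groups. For each $\kappa$-tuple of groups, store $n_1$ fresh examples restricted to those groups. Estimate by median of means each $c_\alpha$ supported there, one at a time. Add the support of $\alpha$ to $I$ if the estimate has magnitude at least $3\vartheta/4$. Then discard the examples.
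2. **Sketch.** For $i\in I$ and multi-indices $\beta$ on $I$ with $|\beta|<\kappa$, let $A_{\beta,i}=\sqrt{\beta_i+1}\,c_{\beta+e_i}$, where $e_i$ is the unit multi-index. Start with the zero matrix $R\in\mathbb R^{\ell\times I}$. For each $\beta$, estimate row $\beta$ of $A$ from fresh examples and append it to $R$. Subtract the smallest of the $\ell+1$ squared singular values from all of them, and rotate the rows to return to $\ell$ rows.
3. **Fit.** Let $V$ be the row space of $R$. Store the coordinates in $V$ of $C\ell/\epsilon_1^2$ fresh examples. Return an empirical risk minimizer among affine halfspaces with normal in $V$.

## 4 Lower Bounds and Performance Guarantee

The next theorem is the formal version of Theorem 1.

**Theorem 6 (Main result).** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $s\le d$, $\epsilon\le\epsilon_0$ and $K=s/\lceil B/d\rceil\ge\epsilon^{-30}$. Suppose that for every $D$ with marginal $\gamma$, a $(B,m,N)$-learner has error at most $\mathrm{OPT}+\epsilon$ with probability at least $2/3$. If $N\le\exp(K^{1/13})$, then*
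$$m\ge K^{c/\epsilon^2}.$$

**Remark 7 (Sample complexity).** Since $\epsilon^{-2}\le K^{1/15}$, we have $\exp(K^{1/13})\ge K^{c/\epsilon^2}$. So $N\ge K^{c/\epsilon^2}$ holds with no condition on the stream. In particular, non-sparse halfspaces need $d^{\Omega(1/\epsilon^2)}$ examples when $B\le d^{1.99}$ and $\epsilon\ge d^{-c}$.

**Remark 8 (Approximation factors).** As $\mathrm{OPT}\le1/2$, the theorem also applies to error $(1+\epsilon)\mathrm{OPT}+\epsilon/2$. Thus the approximation factor in [She20] cannot be brought below some absolute constant greater than $1$ while keeping near-linear memory, $\tilde O(s)$ labels and a polynomial-length stream.

**Theorem 9.** *Let $2\le s\le d$ and $\epsilon\in(0,1/2)$. With probability at least $0.9$, Algorithm 1 returns an affine halfspace of error at most $\mathrm{OPT}+\epsilon$. It uses $d\cdot\mathrm{poly}(1/\epsilon,\log d)$ bits, $\min\{d,s^\kappa\log d\}^{O(\kappa)}$ labeled examples, and time $d^{O(\kappa)}+2^{\mathrm{poly}(1/\epsilon)}$.*

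Theorems 6 and 9 together determine the complexity for polynomial sparsity.

**Corollary 10.** *Fix $a\in(0,1)$ and let $d$ be large. Suppose that $s\ge d^a$, $d^{-a^2/31}\le\epsilon\le\epsilon_0$ and $d(\epsilon^{-1}\log d)^C\le B\le ds^{1-a}$. Then the sample complexity of reaching $\mathrm{OPT}+\epsilon$ with $B$ bits is $d^{\tilde\Theta(1/\epsilon^2)}$, with constants depending on $a$.*

**Theorem 11.** *Let $C_0\ge1$ and $s\le d/1000$. Suppose that for every $D$ with marginal $\gamma$, a $(B,m,N)$-learner has error at most $C_0\,\mathrm{OPT}+1/100$ with probability at least $2/3$. Then $m(B+\log N)\ge c\,sd/C_0^5$.*

### 4.1 Proof of Theorem 6

Set
$$n=\lceil B/d\rceil,\qquad\eta=1/\lfloor K^{1/12}\rfloor,\qquad J=n\eta^{-3},\qquad r=n\eta^{-4},\qquad T=n\eta^{-7}.$$
We assume $m\le\eta^{-k/4}$ and derive a contradiction. Since $\eta\le2\epsilon^2$, we may take $\eta$ smaller than any given absolute constant. The hypotheses then give
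$$d\ge s\ge n\eta^{-12},\qquad\eta\le\min\{\delta/256,\ \tau^2\},\qquad\ln(20mN)\le3/\eta,\qquad m(512\eta)^{k/2}\le1.\tag{4.1}$$

Under the *null law*, the process of Lemma 4 receives fair coins as labels, and $\theta$ is drawn independently of it. Expectations and norms below refer to this law. Put $z_t=y_tx_t$ and $a_t=\lambda g(\theta\cdot z_t)$. Since $g$ is odd, the *planted law*, in which labels come from $D_\theta$, has density $\prod_{t\le m}(1+a_t)$. Define
$$L=\mathbb E\Big[\prod_{t\le m}(1+a_t)\ \Big|\ \theta,M_m\Big],\qquad L_{t,q}=\mathbb E[e_q(a_1,\dots,a_t)\mid\theta,M_t].$$
Thus $L$ is the planted density of $(\theta,M_m)$. The theorem rests on three statements.

**Proposition 12.** $\big\|L-\sum_{q\le r}L_{m,q}\big\|_1\le\sum_{t<m}\|L_{t,r}\|_1$.

*Proof.* Group the monomials of degree above $r$ by their $(r+1)$-th smallest index:
$$\prod_{t\le m}(1+a_t)-\sum_{q\le r}e_q(a_1,\dots,a_m)=\sum_{t<m}e_r(a_1,\dots,a_t)\,F_t,\qquad F_t=a_{t+1}\prod_{j=t+2}^m(1+a_j).$$
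Given $(\theta,M_t)$, the first $t$ rounds are independent of $(F_t,M_m)$. So the conditional expectation of term $t$ given $(\theta,M_m)$ is $\mathbb E[L_{t,r}F_t\mid\theta,M_m]$. Its $L^1$ norm is at most $\mathbb E|L_{t,r}F_t|$. Now $|a_{t+1}|\le1$, and each later factor $1+a_j$ is nonnegative with mean $1$ given $\theta$ and the past. Hence $\mathbb E|L_{t,r}F_t|\le\|L_{t,r}\|_1$. ∎

**Proposition 13.** *For all $t\le m$ and $q\le r$, we have $\|L_{t,q}\|_2\le e^{-q}\eta^{-J}$.*

**Lemma 14.** *For every fixed hypothesis $h$, $\Pr_\theta\big(\mathbb E_x[h(x)g(\theta\cdot x)]\ge\tau\big)\le\frac2\tau e^{-s\tau^4/16}$.*

Proposition 13 is proved in Appendix B, and Lemma 14 in Appendix A.

*Proof of Theorem 6.* Let $\pi(\theta,M_m)\in[0,1]$ be the probability that the output satisfies the conclusion of (3.1). Under the null law the output is independent of $\theta$. So Lemma 14 and (4.1) give
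$$\|\pi\|_2^2\le\mathbb E\pi\le2\eta^{-1/2}\exp(-n\eta^{-10}/16).$$
By Propositions 12 and 13 and Cauchy–Schwarz, the planted probability of the same event is
$$\mathbb E[L\pi]\le m\,e^{-r}\eta^{-J}+2\eta^{-J}\|\pi\|_2.$$
Here $\eta^{-J}=\exp(n\eta^{-3}\ln\frac1\eta)$, $r=n\eta^{-4}$ and $\ln m\le3/\eta$. So the right side is at most $1/4$.

By Chebyshev's inequality, $\|\theta\|\notin[\frac12,2]$ has probability at most $4/s\le1/4$. By (3.1), the learner therefore succeeds with probability at most $1/2$ on average over $\theta$, a contradiction. Hence $m>\eta^{-k/4}\ge K^{k/52}$. ∎

## 5 Conclusion and Future Works

The memory cost of label-optimal learning depends on the accuracy required. For $O(\mathrm{OPT})+\epsilon$ it is about $d$, the size of one instance. For $\mathrm{OPT}+\epsilon$ it approaches $sd$, the size of a training set. Well below that size, the number of labels has an exponent that grows with $1/\epsilon$, and our algorithm attains such an exponent.

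Several questions remain. For very sparse targets our exponents are $1/\epsilon^2$ and $1/\epsilon^4$, and we do not close this gap. Algorithm 1 is specific to the Gaussian, and its output need not be sparse or homogeneous. Finally, Proposition 12 uses a single pass, and we do not know whether Theorem 6 extends to several passes.

## A Proof Details

### A.1 Analysis of the hard distribution

*Proof of Lemma 5.* Let $\omega=4\sqrt k$ and $f(t)=\sin(\omega t)$. The $j$-th Hermite coefficient of $e^{i\omega t}$ is $e^{-\omega^2/2}(i\omega)^j/\sqrt{j!}$. So the squared coefficients of $f$ below degree $k$ sum to at most
$$e^{-\omega^2}\sum_{j<k}\frac{\omega^{2j}}{j!}\le2^ke^{-\omega^2/2}=2^ke^{-8k}.$$

Let $P$ be a polynomial of degree less than $k$. Hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$, and then Hölder's inequality gives $\|P\|_2\le3^k\|P\|_1$. Hence $|\mathbb E[fP]|\le e^{-2k}\|P\|_1$. By Hahn–Banach, there is $f_1$ with $|f_1|\le e^{-2k}$ and $\mathbb E[f_1P]=\mathbb E[fP]$ for all such $P$. Since $f$ is odd, we may replace $f_1$ by its odd part. Set $g_0=(f-f_1)/2$.

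As $1-\rho^2=\omega^{-2}$, we have $\mathrm U_\rho f(t)=e^{-1/2}\sin(\rho\omega t)$. The function $F(b)=\mathbb E[\mathrm{sign}(G)\sin(bG)]$ satisfies $F'=\sqrt{2/\pi}-bF$ and $F(0)=0$. So for $b\ge1$,
$$F(b)=\sqrt{\tfrac2\pi}\int_0^be^{-(b^2-v^2)/2}\,dv\ge\sqrt{\tfrac2\pi}\int_0^be^{-b(b-v)}\,dv\ge\frac1{2b}.$$
Taking $b=\rho\omega a\in[1,8\sqrt k]$ gives $\mathbb E[\mathrm{sign}(G)g(aG)]\ge\frac{e^{-1/2}}{32\sqrt k}-\frac12e^{-2k}\ge2\tau$. ∎

*Proof of Lemma 14.* Let $\mathcal E$ be the event, and draw $\theta,\theta'$ independently conditioned on it. Let $\varsigma$ be the cosine of their angle. The functions $g(\theta\cdot x)$ and $g(\theta'\cdot x)$ have mean zero and norm at most $1$. By their Hermite expansions, their inner product is at most $|\varsigma|$. So Cauchy–Schwarz gives
$$\tau^2\le\big\|\mathbb E_{\theta\mid\mathcal E}\,g(\theta\cdot x)\big\|_{L^2(\gamma)}^2\le\mathbb E|\varsigma|.$$
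Therefore $|\varsigma|\ge\tau^2/2$ with probability at least $\tau^2/2$.

Without the conditioning, $\theta'/\|\theta'\|$ is uniform on the unit sphere of its support. The spherical cap bound shows that $|\varsigma|\ge\tau^2/2$ then has probability at most $2e^{-s\tau^4/8}$. Hence $\Pr(\mathcal E)^2\,\tau^2/2\le2e^{-s\tau^4/8}$. ∎

### A.2 Analysis of Algorithm 1

*Proof of Theorem 9.* We count constant functions as affine halfspaces. Any affine halfspace $f$ has Gaussian noise sensitivity at most $\frac1\pi\arccos\varrho$. So $\|f-\mathrm U_\varrho f\|_1\le\frac2\pi\arccos\varrho\le\epsilon_1$. Degrees above $\kappa$ contribute at most $\varrho^\kappa\le\epsilon_1$ to $\mathbb E[y\,\mathrm U_\varrho f]$. Therefore
$$|\mathbb E[yf]-\mathbb E[pf]|\le2\epsilon_1.\tag{A.1}$$

*Screen.* Each $yH_\alpha(x)$ has variance at most $1$, and $d^{O(\kappa)}$ estimates are made. With probability $0.99$, all of them are accurate to $\vartheta/4$. Then $I$ contains the support of every $\alpha$ with $|\alpha|\le\kappa$ and $|c_\alpha|\ge\vartheta$. Since $\sum c_\alpha^2\le1$, we also have $|I|\le n_2:=\min\{d,n_1\}$.

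Let $p_I=\mathbb E[p\mid x_I]$, and let $f$ be the optimal sparse halfspace. It has at most $(s+1)^\kappa$ nonzero Hermite coefficients of degree at most $\kappa$. Hence $|\mathbb E[f(p-p_I)]|\le\vartheta(s+1)^{\kappa/2}=\epsilon_1$. By fixing the coordinates outside $I$ suitably, we obtain an affine halfspace $f_1$ on $\mathbb R^I$ with $\mathbb E[p_If_1]\ge\mathbb E[pf]-\epsilon_1$.

*Sketch.* Since $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$, we have $\|\partial_vp_I\|_2=\|Av\|$ and $\|A\|_F^2\le\kappa$. Estimate each row by the mean of $C\kappa(n_2+1)^{\kappa+1}/\epsilon_1^2$ examples. By Markov's inequality, the estimate $\hat A$ satisfies $\|\hat A-A\|_F\le\epsilon_1$ with probability $0.99$.

A step that subtracts $\sigma^2$ changes $R^\top R$ by $\sigma^2$ in operator norm and lowers its trace by $(\ell+1)\sigma^2$. Hence
$$\|\hat A^\top\hat A-R^\top R\|\le\|\hat A\|_F^2/\ell\le\epsilon_1^2/2.$$
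Rounding $R$ to $\mathrm{poly}(\kappa,\log d)$ bits per entry after each step adds at most $\epsilon_1^2/2$ to this bound in total. So $\|Av\|\le2\epsilon_1$ for every unit vector $v\perp V$ in $\mathbb R^I$.

*Fit.* If the normal of $f_1$ lies in $V$, let $f_2=f_1$. Otherwise let $v$ be the direction of its component orthogonal to $V$, and let $\mathbb E_v$ average over the coordinate $v\cdot x$. The Gaussian Poincaré inequality gives
$$\mathbb E[p_I(f_1-\mathbb E_vf_1)]=\mathbb E[(p_I-\mathbb E_vp_I)f_1]\le\|\partial_vp_I\|_2\le2\epsilon_1.$$
Now $\mathbb E_vf_1$ is an average of affine halfspaces with normal in $V$. So one of them, $f_2$, satisfies $\mathbb E[pf_2]=\mathbb E[p_If_2]\ge\mathbb E[pf]-3\epsilon_1$. By (A.1), $\mathrm{err}_D(f_2)\le\mathrm{OPT}+3.5\epsilon_1$.

The class in Step 3 has VC dimension at most $\ell+1$, so ERM loses at most $2\epsilon_1$ with probability $0.99$. Rounding the stored points within distance $\epsilon_1$ changes the error of each halfspace by at most $\epsilon_1$. The total excess error is below $\epsilon$.

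*Resources.* Step 1 stores $O(\kappa d)$ numbers, Step 2 stores $O(\ell d)$, and Step 3 stores $\mathrm{poly}(1/\epsilon)$ more. With probability $0.99$, all observed coordinates have magnitude $O(\kappa\log d)$. Then $\mathrm{poly}(\kappa,\log d)$ bits per number suffice for all estimates. Each step uses $n_2^{O(\kappa)}$ examples, and $n_1=(s^\kappa\log d)^{O(1)}$. The first two steps take time $d^{O(\kappa)}$, and exhaustive ERM takes time $2^{\mathrm{poly}(1/\epsilon)}$. ∎

### A.3 Analysis of constant-factor learners

*Proof of Theorem 11.* Let $\sigma=1/(200(C_0+1))$. For $|S|\le s$, put $u_S=\mathbf 1_S/\sqrt s$. Under $D_S$, the label is
$$\mathrm{sign}\Big(u_S\cdot x+\sqrt{1+\sigma^2-|S|/s}\;G\Big)$$
with fresh Gaussian noise $G$, flipped independently with probability $\sigma$. Draw $S'$ uniformly of size $s-1$, draw $i$ uniformly outside it, and let $S=S'\cup\{i\}$.

*The learner distinguishes $D_S$ from $D_{S'}$.* The halfspace $\mathrm{sign}(u_S\cdot x)$ has error at most $2\sigma$ under $D_S$. So a successful output $h$ disagrees with it with probability at most $1/50$. The vector $b=\mathbb E[h(x)x]$ always has $\|b\|\le1$, and on success $b\cdot u_S\ge\sqrt{2/\pi}-2/\sqrt{50}\ge1/2$.

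The set $I(h)=\{j:b_j\ge1/(4\sqrt s)\}$ has at most $16s$ elements. Since $b\cdot u_S\le\frac14+\sqrt{|I(h)\cap S|/s}$, on success it contains at least $s/16$ elements of $S$. Thus $i\in I(h)$ has probability at least $1/24$ under $D_S$. Under $D_{S'}$ it has probability at most $16s/(d-s)\le1/60$.

Let $W_t=(M_t,y_t)$. By Pinsker's inequality, the divergence $\mathrm{KL}(P\,\|\,P_i)$ between the laws of $(W_1,\dots,W_m)$ under $D_{S'}$ and $D_S$ is at least $1/800$ on average.

*Each round contributes little.* Fix $S'$ and the history before a round. Let $p(y\mid x)$ and $p_i(y\mid x)$ be the label probabilities under $D_{S'}$ and $D_{S'\cup\{i\}}$, and let $\Delta_i=p_i/p-1$. Both probabilities are at least $\sigma$. So the KL divergence of this round is at most the $\chi^2$ divergence, which is at most
$$\sigma^{-1}\,\mathbb E_P\big(\mathbb E_P[\Delta_i\mid W_t]\big)^2.$$

For $(x,y)\sim D_{S'}$, condition on $(x_{S'},y)$. Each $\Delta_i$ is then a mean-zero function of the independent Gaussian $x_i$, with Lipschitz constant at most $\sigma^{-2}s^{-1/2}$. Hence $\mathbb Ee^{v\cdot\Delta}\le\exp(\|v\|^2/(2\sigma^4s))$ for all $v$.

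Given $W_t=w$, the law of $(x_t,y_t)$ is at most $2N/P(w)$ times $D_{S'}$. Jensen's inequality, optimized over $v$, now gives
$$\|\mathbb E_P[\Delta\mid W_t=w]\|^2\le\frac2{\sigma^4s}\ln\frac{2N}{P(w)}.$$
Average over the at most $4N2^B$ values of $w$ and over $i$, and apply the chain rule. The average KL divergence is at most $Cm(B+\log N)/(\sigma^5sd)$. Comparing with $1/800$ proves the theorem. ∎

## B The Structure of Two Runs with the Same State

We prove Proposition 13. Fix $t\le m$ and $1\le q\le\min\{r,t\}$, as the other cases are trivial. Let $Z\in\mathbb R^{t\times d}$ have rows $z_1,\dots,z_t$ under the null law. Let $Z'$ be a conditionally independent copy of $Z$ given $M_t$. With $\theta$ independent of both,
$$\|L_{t,q}\|_2^2=\lambda^{2q}\,\mathbb E\big[e_q(g(Z\theta))\,e_q(g(Z'\theta))\big].\tag{B.1}$$

By Lemma 4, each row has law at most $2N\gamma$ given the earlier rows. Hence:
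$$\text{any } j \text{ rows of } Z \text{ have joint law at most }(2N)^j\gamma^{\otimes j}.\tag{B.2}$$

For each nonempty set of at most $j$ rows, fix a smallest $\frac14$-net of the unit vectors supported on it. Let $\mathcal V_j$ be the union of these nets, so $|\mathcal V_j|\le(10m)^j$. The norm of a bilinear form, or of a symmetric quadratic form, is at most twice its largest absolute value on such nets.

**Lemma 15.** *With probability at least $1-m^{-2r}$ over $(Z,Z',S)$, the following hold.*

1. *For every $T$-sparse unit vector $\alpha$, both $\|Z^\top\alpha\|^2/d$ and $\|Z'^\top\alpha\|^2/d$ lie in $[1-\eta,1+\eta]$.*
2. *There is a subspace $V\subseteq\mathbb R^d$ of dimension at most $2J$ such that $|\langle Z^\top\alpha,P_{V^\perp}Z'^\top\alpha'\rangle|\le\eta d$ for all $\alpha,\alpha'\in\mathcal V_r$.*
3. *For all $v,v'\in\{Z^\top\alpha,\ Z'^\top\alpha:\alpha\in\mathcal V_r\}$, we have $|\langle v_S,v'_S\rangle/s-\langle v,v'\rangle/d|\le7\eta$.*

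*Proof.* Since $2r\ln m\le6n\eta^{-5}$, it suffices to bound each failure probability by $\exp(-cn\eta^{-6})$. We use (4.1) and the Gaussian tail bounds of Lemma 17.

*Part 1.* Both $Z$ and $Z'$ have the null law. By (B.2) and a union bound over $\mathcal V_T$, the failure probability is at most
$$4(20mN)^Te^{-\eta^2d/32}\le4\exp(3n\eta^{-8}-n\eta^{-10}/32).$$

*Part 2.* Suppose that no such $V$ exists. Start with $V_0=\{0\}$. For $j=1,\dots,J$, pick a pair $(\alpha_j,\alpha'_j)$ that violates the bound for $V_{j-1}$. Add $Z^\top\alpha_j$ and $Z'^\top\alpha'_j$ to $V_{j-1}$ to obtain $V_j$.

Fix a sequence of pairs, and suppose first that $Z,Z'$ are independent Gaussian matrices. Condition on the vectors added before step $j$. Then $Z^\top\alpha_j$ is a fixed element of $V_{j-1}$ plus a fresh standard Gaussian vector scaled by a factor at most $1$. The same holds for $Z'^\top\alpha'_j$. So step $j$ is a violation with conditional probability at most $2e^{-\eta^2d/4}$.

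The sequence involves at most $Jr$ rows of each matrix. By (B.2) and a union bound over sequences, the failure probability for two *independent* null runs is
$$p_0\le\big(2(20mN)^{2r}e^{-\eta^2d/4}\big)^J\le e^{-J\eta^2d/8}=e^{-nd/(8\eta)}.$$
For two runs with the same state, it is therefore at most
$$\sum_M\Pr(M_t=M)\,\min\Big\{1,\frac{p_0}{\Pr(M_t=M)^2}\Big\}\le2N2^B\sqrt{p_0}\le e^{-nd}.$$
The last step uses $B\le nd$. This is the only place where the size of the memory enters.

*Part 3.* Let $\bar v$ be $v$ with its coordinates clipped to $[-1/\eta,1/\eta]$. By (B.2), except with probability $4(20mN)^re^{-\eta^2s/8}$, all the vectors in question satisfy
$$\|v-\bar v\|\le\eta\sqrt d,\qquad\|(v-\bar v)_S\|\le\eta\sqrt s.$$
Next fix $Z,Z'$ and apply Hoeffding's inequality for sampling without replacement. Except with probability $8(10m)^{2r}e^{-s\eta^6/2}$ over $S$, all pairs satisfy
$$|\langle\bar v_S,\bar v'_S\rangle/s-\langle\bar v,\bar v'\rangle/d|\le\eta.$$
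Together with Part 1, this gives $\|\bar v_S\|^2\le(1+2\eta)s$. By Cauchy–Schwarz, removing the clipping changes each of the two normalized inner products by at most $3\eta$. ∎

**Lemma 16.** *If $(Z,Z',S)$ has the three properties of Lemma 15, then*
$$\big|\mathbb E_{\theta\mid S}\big[e_q(g(Z\theta))\,e_q(g(Z'\theta))\big]\big|\le8\cdot800^q\,\delta^{-2J}.$$

*Proof.* Let $w=(w_1+iw_2)/\sqrt2$, where $w_1,w_2$ are independent standard Gaussians on $V$. Set
$$\zeta=Zw/\sqrt d,\qquad\zeta'=Z'\overline w/\sqrt d.$$
We have $\mathbb E[ww^\top]=0$ and $\mathbb E[w\overline w^\top]=P_V$. Also $\mathbb Ee^{a\|w\|^2}=(1-a)^{-\dim V}$ for $a<1$. Property 1 gives
$$\|\zeta_A\|^2,\ \|\zeta'_A\|^2\le(1+\eta)\|w\|^2\qquad\text{whenever }|A|\le T.\tag{B.3}$$

*Step 1: a formula for one term.* Fix row sets $A,A'$ of size $q$. Given $S$, the vector $X=(Z_A\theta,Z'_{A'}\theta)$ is a centered Gaussian. Write its covariance as
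$$I+\frac1d\begin{pmatrix}0&Z_AP_VZ_{A'}'^\top\\ Z'_{A'}P_VZ_A^\top&0\end{pmatrix}+\Delta.$$
By properties 1 and 3, the diagonal blocks of $\Delta$ have norm at most $15\eta$. By properties 2 and 3, its other blocks have norm at most $16\eta$. So $\|\Delta\|\le32\eta$.

Let $\xi\sim\mathcal N(0,I_{2q})$ be independent of $w$. Put $\chi=\Delta^{1/2}\xi$, taking imaginary square roots of negative eigenvalues. Then $\|\chi\|^2\le32\eta\|\xi\|^2$. The complex vector $Y=(\zeta_A,\zeta'_{A'})+\chi$ satisfies $I+\mathbb E[YY^\top]=\mathrm{Cov}(X)$.

For complex numbers $a,b$,
$$\rho^2|a+b|^2\le(1-3\delta)|a|^2+(2/\delta)|b|^2.\tag{B.4}$$
With (B.3) and $\eta\le\delta/256$, this gives $\rho^2\|Y\|^2/2\le(1-2\delta)\|w\|^2+\|\xi\|^2/8$. So Lemma 18 applies, and
$$\mathbb E\prod_jg(X_j)=\mathbb E\prod_j\tilde g(Y_j).$$

*Step 2: removing $\chi$.* Let $\phi(x)=\min\{1,x^k/\sqrt{k!}\}$ and $\beta=(512\eta)^{k/2}$. From $x^k/k!\le e^x$ with $x=|b|^2/(128\eta)$, we get
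$$\phi(|a+b|)\le\phi(2|a|)+\frac{(2|b|)^k}{\sqrt{k!}}\le(\phi(2|a|)+\beta)\,e^{|b|^2/(256\eta)}.$$
Combining this with (B.4) and the bound on $\tilde g$ in Lemma 18,
$$|\tilde g(a+b)|\le\psi(a)\,e^{|b|^2/(128\eta)},\qquad\psi(a):=(\phi(2|a|)+\beta)\,e^{(1-3\delta)|a|^2/2}.$$
Moreover $\mathbb Ee^{\|\chi\|^2/(128\eta)}\le\mathbb Ee^{\|\xi\|^2/4}=2^q$. The vector $w$ does not depend on $(A,A')$. Summing over these sets, the quantity in the lemma is at most
$$2^q\,\mathbb E_w\big[e_q(\psi(\zeta))\,e_q(\psi(\zeta'))\big].\tag{B.5}$$

*Step 3: summing the terms.* We claim that for every $w$,
$$e_q(\psi(\zeta))\le e\cdot20^q\,e^{(1-\delta)\|w\|^2/2},\tag{B.6}$$
and likewise for $\zeta'$.

Suppose first that $\|w\|^2>\eta T$. By (B.3), each of the at most $m^q$ terms is at most $2^qe^{(1-2\delta)\|w\|^2/2}$. Also $2q\ln(2m)\le6n\eta^{-5}\le\delta\eta T\le\delta\|w\|^2$. This gives (B.6).

Now suppose that $\|w\|^2\le\eta T$. For $x=|a|^2$, since $k\ge2$,
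$$\frac{\phi(2|a|)}{20}\le\frac{\min\{1,x\}}5\le1-e^{-x/4}\le1-e^{-(1-3\delta)x/2}.$$
Therefore $1+\psi(a)/20\le(1+\beta)e^{(1-3\delta)|a|^2/2}$. Apply this to the $\min\{T,t\}$ coordinates of $\zeta$ with the largest moduli. By (B.3), every other coordinate has $|\zeta_j|^2\le2\eta$, and so $\psi(\zeta_j)\le3\beta$. Using (B.3) once more,
$$20^{-q}e_q(\psi(\zeta))\le\prod_{j\le t}\Big(1+\frac{\psi(\zeta_j)}{20}\Big)\le(1+\beta)^m\,e^{(1-2\delta)\|w\|^2/2}.$$
Since $m\beta\le1$ by (4.1), this proves (B.6).

Substituting (B.6) into (B.5) gives the bound $e^2\,800^q\,\delta^{-\dim V}$. ∎

*Proof of Proposition 13.* The product inside the expectation in (B.1) has magnitude at most $m^{2r}$. So the exceptional event of Lemma 15 contributes at most $1$. By Lemma 16,
$$\|L_{t,q}\|_2\le\lambda^q\big(8\cdot800^q\delta^{-2J}+1\big)^{1/2}\le3\,(0.3)^q\,\delta^{-J}\le e^{-q}\eta^{-J}.\qquad∎$$

## C Useful Lemmas

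**Lemma 17.** *Let $G,G'$ be independent standard Gaussians in $\mathbb R^j$, let $P$ be an orthogonal projection, and let $0<\eta\le1/2$. Then:*

1. $\Pr(|\|G\|^2/j-1|>\eta/2)\le2e^{-\eta^2j/32}$.
2. $\Pr(|\langle G,PG'\rangle|>\eta j)\le2e^{-\eta^2j/4}$.
3. *If $\bar G$ is $G$ clipped to $[-1/\eta,1/\eta]^j$, then* $\Pr(\|G-\bar G\|>\eta\sqrt j)\le e^{-\eta^2j/8}$.

*Proof.* Part 1 is the standard chi-square bound. For Part 2, use $\mathbb Ee^{a\langle G,PG'\rangle}\le(1-a^2)^{-j/2}\le e^{a^2j}$ with $a=\pm\eta/2$. For Part 3, $(|x|-1/\eta)_+\le\eta x^2/4$ gives $\mathbb E\|G-\bar G\|\le\eta\sqrt j/2$. The distance to a cube is $1$-Lipschitz, so Gaussian concentration applies. ∎

The last lemma records two standard properties of the Segal–Bargmann transform. Let $\varphi$ be the standard Gaussian density, extended analytically to complex arguments.

**Lemma 18.** *For $a\in\mathbb C$, let $\tilde g(a)=\int g_0(x)\varphi(x-\rho a)\,dx$. Then*
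$$|\tilde g(a)|\le\min\{1,|a|^k/\sqrt{k!}\}\,e^{\rho^2|a|^2/2}.$$
*Let $Y$ be a complex matrix times a real standard Gaussian vector, with $\mathbb Ee^{\rho^2\|Y\|^2/2}<\infty$. Let $X$ be a real centered Gaussian vector with covariance $I+\mathbb E[YY^\top]$. Then $\mathbb E\prod_jg(X_j)=\mathbb E\prod_j\tilde g(Y_j)$.*

*Proof.* The Hermite generating function gives $\tilde g(a)=\sum_{j\ge k}\mathbb E[g_0H_j]\,(\rho a)^j/\sqrt{j!}$. The first claim follows from Cauchy–Schwarz and $\sum_{j\ge k}x^j/j!\le\min\{1,x^k/k!\}e^x$.

For the second, let $f(x)=\mathbb E\prod_j\varphi(x_j-\rho Y_j)$. Since $\int\prod_j|\varphi(x_j-\rho Y_j)|\,dx=e^{\rho^2\|\mathrm{Im}\,Y\|^2/2}$, Fubini's theorem applies. It gives $\mathbb E\prod_j\tilde g(Y_j)=\int f(x)\prod_jg_0(x_j)\,dx$. It also shows that the Fourier transform of $f$ at $v$ is
$$e^{-\|v\|^2/2}\,\mathbb Ee^{i\rho\,v^\top Y}=\exp\Big(-\tfrac12v^\top\big(I+\rho^2\,\mathbb E[YY^\top]\big)v\Big).$$
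So $f$ is the density of $\rho X+\sqrt{1-\rho^2}\,G$, with $G$ an independent standard Gaussian vector. Since $g=\mathrm U_\rho g_0$, the integral equals $\mathbb E\prod_jg(X_j)$. ∎
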